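# A SHORT PROOF OF A RELATIVE APPROXIMATION BOUND FOR THE STANDARD BI-QUADRATIC OPTIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Standard Bi-Quadratic Optimization Problem (StBQP) asks for the minimum of a bi-quadratic form over a product of two simplices. Ling, Zhang and Qi proved that it has a polynomial-time algorithm with a relative approximation ratio that decays with the dimensions. We give a proof of a few lines, which yields the constant ratio $1/4$. The only tool is a classical estimate for the largest entry of a symmetric matrix, used once in each block of variables. Treating one block at a time also gives the best dimension-independent ratio for search over a product of regular grids, for multi-quadratic forms with any number of blocks.

**Key words:** *standard bi-quadratic optimization, standard multi-quadratic optimization, approximation solution, relative approximation ratio*

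**Mathematics Subject Classification:** *90C26, 90C59*

## 1 Introduction

This paper concerns the problem

$$
\begin{array}{ll}
\min & p_{\mathcal A}(x,y):=\displaystyle\sum_{i,j=1}^{n}\sum_{k,l=1}^{m}a_{ijkl}\,x_ix_jy_ky_l\\[2mm]
\text{s.t.} & (x,y)\in\Delta_n\times\Delta_m,
\end{array}\tag{1.1}
$$

where $n,m\ge2$ and

$$\Delta_n:=\Big\{x\in\Re^n \;\Big|\; x\ge0,\ \sum_{i=1}^n x_i=1\Big\}.$$

The real tensor $\mathcal A=(a_{ijkl})$ is partially symmetric, meaning that $a_{ijkl}=a_{jikl}=a_{ijlk}$. Its entries may have any sign. We write $p_{\mathcal A}^{\min}$ and $p_{\mathcal A}^{\max}$ for the least and greatest values of $p_{\mathcal A}$ on the feasible set.

Problem (1.1), the *Standard Bi-Quadratic Optimization Problem* (StBQP), arises in portfolio selection [3]. It contains the Standard Quadratic Optimization Problem (StQP) and is therefore NP-hard. An algorithm for it has *relative approximation ratio* $\varepsilon\in(0,1]$ if it always returns a feasible pair $(\hat x,\hat y)$ with

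$$p_{\mathcal A}(\hat x,\hat y)-p_{\mathcal A}^{\min}\le(1-\varepsilon)\big(p_{\mathcal A}^{\max}-p_{\mathcal A}^{\min}\big).\tag{1.2}$$

A larger $\varepsilon$ is thus a stronger guarantee. The main approximation theorem of Ling, Zhang and Qi [9, Theorem 4.3] states that (1.2) can be achieved in polynomial time with

$$\varepsilon=\Omega\left(\frac{\log n}{n}\cdot\frac{\log m}{m}\cdot\frac{\log\min\{n,m\}}{\min\{n,m\}}\right).\tag{1.3}$$

Their proof converts (1.1) into a problem of degree eight over two spheres and relaxes this to a multi-linear problem. It then calls an approximation algorithm of So [12] and recovers a feasible pair by polarization with random signs.

Ling, He and Qi [7] subsequently obtained a polynomial time approximation scheme (PTAS) for (1.1) and extended it to multi-quadratic forms. By [7, Theorem 4.2], search over the regular grids with denominators $r,s\ge2$ satisfies (1.2) with $\varepsilon=1-1/r-1/s$. This is the closest earlier result, and its case $r=s=3$ is the simplest earlier proof of (1.3) that we know. It uses polyhedral approximations of the cone of copositive tensors and an explicit calculation of the coefficients in a Pólya-type expansion. Bounds for multi-homogeneous polynomials appear in [8]. Additive guarantees for more general polynomial problems are derived by sampling and concentration in [1, 5].

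For StQP, grid search was analyzed by Bomze and de Klerk [2] and by Nesterov [11]; see also de Klerk, Laurent and Sun [6]. Both of our lemmas come from the StQP literature, and we prove them in full. Lemma 2.1 is the estimate behind Nesterov's closed-form bound [10] (see also [4]), and Lemma 3.1 is the sampling argument of [6, 11]. Our contribution is the observation that these estimates can be applied to $p_{\mathcal A}^{\max}-p_{\mathcal A}$ one block at a time. This function is nonnegative on the whole feasible set, so the hypothesis of the lemmas survives each step and the ratios multiply. No expansion involving two blocks at once is needed.

We use the following notation. The unit coordinate vectors are $e_1,e_2,\dots$, the Euclidean norm is $\|\cdot\|$, and $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices. The regular grid with denominator $r$ is

$$\Delta(n,r):=\Big\{\tfrac1r(e_{i_1}+\cdots+e_{i_r})\;\Big|\;1\le i_1,\dots,i_r\le n\Big\}\subseteq\Delta_n .$$

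It has at most $n^r$ points. In particular, $\Delta(n,2)$ consists of the vertices and edge midpoints of $\Delta_n$.

Section 2 contains the complete proof of the theorem of [9], with $\varepsilon=1/4$. Section 3, which that proof does not use, treats finer grids and more blocks. Section 4 closes with two remarks.

## 2 Approximation Solutions from Vertices and Edge Midpoints

In this section we show that the best point of $\Delta(n,2)\times\Delta(m,2)$ has the required quality. We begin with a lemma on matrices.

**Lemma 2.1.** *Let $B=(b_{ij})\in\mathcal S^n$ have nonnegative diagonal entries. Then there is $u\in\Delta(n,2)$ such that $x^\top Bx\le 2u^\top Bu$ for all $x\in\Delta_n$.*

*Proof.* Let $b_{ij}$ be a largest entry of $B$, where $i=j$ is allowed, and put $u=(e_i+e_j)/2$. For $x\in\Delta_n$, the number $x^\top Bx$ is a convex combination of the entries of $B$. Hence

$$x^\top Bx\le b_{ij}\le b_{ij}+\tfrac12(b_{ii}+b_{jj})=2u^\top Bu. \qquad\square$$

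Two applications of the lemma give the main result.

**Theorem 2.2.** *Let $(\hat x,\hat y)$ minimize $p_{\mathcal A}$ over $\Delta(n,2)\times\Delta(m,2)$. Then*

$$p_{\mathcal A}(\hat x,\hat y)-p_{\mathcal A}^{\min}\le\tfrac34\big(p_{\mathcal A}^{\max}-p_{\mathcal A}^{\min}\big).\tag{2.1}$$

*Such a pair can be found with $O(n^2m^2)$ arithmetic operations and comparisons. Thus (1.1) has a deterministic polynomial-time algorithm with relative approximation ratio $1/4$.*

*Proof.* Consider the bi-quadratic form

$$q(x,y):=\sum_{i,j=1}^n\sum_{k,l=1}^m\big(p_{\mathcal A}^{\max}-a_{ijkl}\big)x_ix_jy_ky_l .$$

On $\Delta_n\times\Delta_m$ we have $q=p_{\mathcal A}^{\max}-p_{\mathcal A}\ge0$. If either argument is fixed at a point of its simplex, then $q$ is a quadratic form in the other. The diagonal entries of its matrix are the values $q(e_i,y)$ or $q(x,e_k)$, so they are nonnegative.

Let $(x^*,y^*)$ be an optimal solution of (1.1). Apply Lemma 2.1 to $q(\cdot,y^*)$ to get $u\in\Delta(n,2)$, and then to $q(u,\cdot)$ to get $v\in\Delta(m,2)$. We obtain

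$$p_{\mathcal A}^{\max}-p_{\mathcal A}^{\min}=q(x^*,y^*)\le2q(u,y^*)\le4q(u,v)\le4\big(p_{\mathcal A}^{\max}-p_{\mathcal A}(\hat x,\hat y)\big),$$

where the last step uses the choice of $(\hat x,\hat y)$. Rearranging gives (2.1).

Finally, there are at most $n^2m^2$ pairs to examine, and at each of them the sum in (1.1) has at most $16$ nonzero terms. $\square$

**Remark 2.3.** Each of the three factors in (1.3) is less than $1$, so Theorem 2.2 implies [9, Theorem 4.3]. The quantities $p_{\mathcal A}^{\max}$, $x^*$ and $y^*$ occur only in the analysis. The algorithm itself just compares averages of $16$ entries of $\mathcal A$, counted with repetition. For rational data its running time is therefore also polynomial in the bit size of the input.

## 3 Bounds for Finer Grids and Multi-Quadratic Forms

We now turn to the Standard Multi-Quadratic Optimization Problem (StMQP)

$$
\begin{array}{ll}
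\min & p_{\mathcal A}\big(x^{(1)},\dots,x^{(d)}\big):=\displaystyle\sum_{i_1,j_1=1}^{n_1}\cdots\sum_{i_d,j_d=1}^{n_d}a_{i_1j_1\dots i_dj_d}\prod_{k=1}^d x^{(k)}_{i_k}x^{(k)}_{j_k}\\[2mm]
\text{s.t.} & \big(x^{(1)},\dots,x^{(d)}\big)\in\Delta_{n_1}\times\cdots\times\Delta_{n_d},
\end{array}\tag{3.1}
$$

where $\mathcal A$ is symmetric in each pair $(i_k,j_k)$. The extreme values of the objective are again denoted by $p_{\mathcal A}^{\min}$ and $p_{\mathcal A}^{\max}$. The following lemma takes the place of Lemma 2.1.

**Lemma 3.1.** *Let $B=(b_{ij})\in\mathcal S^n$ have nonnegative diagonal entries, and let $r\ge2$ be an integer. For every $x\in\Delta_n$ there is $u\in\Delta(n,r)$ such that $u^\top Bu\ge(1-1/r)\,x^\top Bx$.*

*Proof.* Let $I_1,\dots,I_r$ be independent random indices, each equal to $i$ with probability $x_i$. Put $U=(e_{I_1}+\cdots+e_{I_r})/r$. We have $b_{I_sI_s}\ge0$ for every $s$, and $\mathrm E[b_{I_sI_t}]=x^\top Bx$ for $s\ne t$. Therefore

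$$\mathrm E\big[U^\top BU\big]=\frac1{r^2}\sum_{s,t=1}^r\mathrm E[b_{I_sI_t}]\ge\frac{r(r-1)}{r^2}\,x^\top Bx .$$

For some value $u$ of $U$, the number $u^\top Bu$ is at least this expectation. $\square$

**Theorem 3.2.** *Let $r_1,\dots,r_d\ge2$ be integers, and let $\hat p$ be the minimum of the objective in (3.1) over $\Delta(n_1,r_1)\times\cdots\times\Delta(n_d,r_d)$. Then*

$$\hat p-p_{\mathcal A}^{\min}\le(1-\varepsilon)\big(p_{\mathcal A}^{\max}-p_{\mathcal A}^{\min}\big),\qquad\text{where }\ \varepsilon=\prod_{k=1}^d\Big(1-\frac1{r_k}\Big).\tag{3.2}$$

*Proof.* Let $q$ be the multi-quadratic form with coefficients $p_{\mathcal A}^{\max}-a_{i_1j_1\dots i_dj_d}$, so that $q=p_{\mathcal A}^{\max}-p_{\mathcal A}\ge0$ on the feasible set. As before, fixing all blocks but one at points of their simplices leaves a quadratic form with nonnegative diagonal.

Start from an optimal solution of (3.1), where $q=p_{\mathcal A}^{\max}-p_{\mathcal A}^{\min}$. For $k=1,\dots,d$ in turn, use Lemma 3.1 to replace the $k$-th block by a point of $\Delta(n_k,r_k)$, retaining at least the fraction $1-1/r_k$ of the current value of $q$. The final point lies in the product of the grids. Hence $p_{\mathcal A}^{\max}-\hat p\ge\varepsilon(p_{\mathcal A}^{\max}-p_{\mathcal A}^{\min})$, which is (3.2). $\square$

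The next example shows that the constants in (2.1) and (3.2) are the best ones that do not depend on the dimensions.

**Example 3.3.** Let $n_k\ge r_k$ for every $k$. Put $a_{i_1j_1\dots i_dj_d}=-1$ if $i_k\ne j_k$ for all $k$, and let the remaining entries be $0$. On the feasible set,

$$p_{\mathcal A}\big(x^{(1)},\dots,x^{(d)}\big)=-\prod_{k=1}^d\big(1-\|x^{(k)}\|^2\big).$$

A point $x\in\Delta_n$ with at most $t$ nonzero coordinates satisfies $1/t\le\|x\|^2\le1$. The lower bound is attained when $t$ coordinates equal $1/t$, and the upper bound is attained at a vertex. Since points of $\Delta(n_k,r_k)$ have at most $r_k$ nonzero coordinates, we get

$$p_{\mathcal A}^{\max}=0,\qquad p_{\mathcal A}^{\min}=-\prod_{k=1}^d\Big(1-\frac1{n_k}\Big),\qquad \hat p=-\prod_{k=1}^d\Big(1-\frac1{r_k}\Big).$$

The achieved ratio $(p_{\mathcal A}^{\max}-\hat p)/(p_{\mathcal A}^{\max}-p_{\mathcal A}^{\min})$ thus tends to $\prod_{k}(1-1/r_k)$ as all $n_k\to\infty$. For $d=r_1=r_2=2$ the limit is $1/4$.

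## 4 Final Remarks

For fixed $d$, Theorem 3.2 also recovers the existence of a PTAS, established in [7]. Given $\delta\in(0,1)$, take every $r_k$ equal to $r=\lceil d/\delta\rceil$. Then $1-\varepsilon\le d/r\le\delta$, and the search visits at most $(n_1\cdots n_d)^r$ points.

For $d=2$ and denominators $r,s$, the error factor in (3.2) is $1/r+1/s-1/(rs)$, compared with $1/r+1/s$ in [7, Theorem 4.2]. At $r=s=2$ the latter equals $1$ and gives no guarantee, so Theorem 2.2 is not a special case of that result. Example 3.3 shows that our factor cannot be lowered for these grids uniformly in the dimensions. It places no such limit on other algorithms.
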